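# The critical exponent for low-rank recovery by $l_p^p$ matrix minimization

Claude

*Autonomous unpublished manuscript*

We determine how small $p$ must be for Schatten-$p$ minimization to recover a random low-rank matrix whenever rank minimization does. Let $M$ be a product of two $n\times r$ Gaussian factors, where $r\le n^{1-\nu}$ and $\nu>0$ is fixed. Over all measurement operators with integer coefficients bounded by $n$, the critical exponent has order exactly $1/(n^2r)$. The positive half needs no restricted isometry, null space or random sampling assumption. It covers every sampling pattern in matrix completion, small random perturbations of arbitrary bounded factors, and the regularized $l_2^2$-$l_p^p$ model. Its proof rests on a singly exponential error bound for low-rank equations with a random solution. For the negative half, we construct an operator that determines $M$ uniquely, although a distant matrix of the same rank fits the data to order $n^2r\log n$ bits.

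**Keywords:** low-rank problem; $l_2^2$-$l_p^p$ minimization; matrix completion; lower bound analysis; error bound

**AMS Subject Classification:** 90C26; 15A83; 14P10

## 1. Introduction

Many tasks in control, machine learning and computer vision ask for a matrix of least rank that agrees with linear data:

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad \mathcal A(X)=b, \tag{1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ is linear and $m\le n$. A common substitute for (1) is

$$\min\ \|X\|_p^p:=\sum_i\sigma_i(X)^p\quad\text{s.t.}\quad \mathcal A(X)=b, \tag{2}$$

with $p\in(0,1]$. The case $p=1$ is nuclear norm minimization. For $p<1$, Lu, Zhang and Wu [12] studied the $l_2^2$-$l_p^p$ model

$$\min_X\ \Big\{F(X):=\frac12\|\mathcal A(X)-b\|^2+\frac\tau p\|X\|_p^p\Big\}. \tag{3}$$

They bounded the nonzero singular values of its local minimizers from below, designed a smoothing majorization method, and tested it by completing products of Gaussian factors. The reason for using (2) and (3) is that $\|X\|_p^p\to\operatorname{rank}(X)$ as $p\to0$. This limit says nothing about the minimizers for a given $p$. How small must $p$ be before these models can do what (1) does?

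For vectors, Fung and Mangasarian [8] and Peng, Yue and Li [15] proved that $l_p$ minimizers are sparsest once $p$ is below a threshold depending on the data. The authors of [15] asked for a quantitative description of that threshold. Their proof uses the finitely many vertices of a polytope and does not carry over to matrices.

For matrices, recovery by (2) is known under restricted isometry and null space conditions [13,14,16,21]. These force $\mathcal A$ to be injective on all matrices of rank at most $r$, which fails in matrix completion as soon as one entry is missing. The nuclear norm completes incoherent matrices from uniformly random entries [2], now at the optimal sampling order [11,19]. None of these results covers an arbitrary operator for which (1) succeeds.

General estimates from real algebraic geometry are too weak to fill this gap. For example, the quadratic system $x_1=1/2$, $x_{i+1}=x_i^2$, $x_N=0$ has no solution, yet its residual can be made $2^{-2^{N-1}}$. A singular value of that size contributes almost nothing to $\|X\|_p^p$ unless $p$ is exponentially small.

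In this paper, we show that a polynomially small $p$ suffices for a random matrix $M$ of rank $r$, and we find the polynomial. For Gaussian factors, $r\le n^{1-\nu}$ and integer coefficients bounded by $n$, the results are as follows.

(a) Fix any operator. With high probability, if $M$ solves (1), then for all $p\le c_\nu/(n^2r)$ every solution of (2) solves (1). A corresponding statement holds for (3). See Theorem 4.2, which allows every rank and every coefficient bound.

(b) For $m=n$, there is an operator for which $M$ is almost surely the only solution of (1), while with high probability (2) and (3) miss $M$ by a constant relative error for all $p\ge C/(n^2r)$. See Theorem 5.4. The critical exponent is thus smaller by a factor of order $n$ than the reciprocal of the number of degrees of freedom.

(c) Fix any operator. With high probability, a linear error bound holds for all matrices of rank at most $r$ and moderate norm whose residual is below $n^{-Cn^2r}$. See Theorem 3.3. The operator in (b) shows that this radius is optimal up to the constant $C$.

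Several ideas are borrowed. The subspace $\Lambda(\theta)$ below is the analogue of the shared stress kernel in the rigidity theory of Connelly [4] and Gortler, Healy and Thurston [9]. Stresses were brought to matrix completion by Singer and Cucuringu [17]. Lemma 3.1 is a version of the linearity of Gauss fibres used in [9]. Bounding derivatives of semialgebraic functions by counting preimages is a standard device of tame geometry [20], and our random model follows smoothed analysis [18]. The rigidity arguments concern exact solutions. The main new steps here are their extension to approximate solutions with singly exponential loss, and the matching construction.

Section 2 bounds the $r$th singular value of nearly feasible matrices from below. Section 3 proves the error bound, and Section 4 applies it to (2) and (3). Section 5 proves sharpness, and Section 6 discusses what remains open.

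The following notation and assumptions are used throughout.

- $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. Singular values are in nonincreasing order, with $\sigma_{m+1}(X):=0$. The pseudoinverse of $Y$ is $Y^+$. The letters $c,C,C_1,\dots$ denote positive absolute constants.

- Let $1\le r\le m\le n$ and $n\ge2$. We write $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^q$, where $q\ge 1$ and the $A_i$ are linearly independent integer matrices with entries in $[-H,H]$. Then $\|\mathcal A(X)\|\le a\|X\|_F$ with $a:=n^2H$.

- Let $M=UV^T$ and $b=\mathcal A(M)$, where $\theta=(U,V)\in\mathbb R^{m\times r}\times\mathbb R^{n\times r}=\mathbb R^N$ and $N=(m+n)r$. The coordinates of $\theta$ are independent. Each has density at most $\phi$ and second moment at most $\phi^2$, where $\phi\ge1$. Standard Gaussian factors have $\phi=1$.

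- We fix $\delta\in(0,1/2]$ and put $Q:=nH\phi/\delta\ge4$. Note that $a,q,N\le Q^2$.

- Put $\Phi(U,V):=\mathcal A(UV^T)$, and let $J(u)$ be the Jacobian of $\Phi$ at $u$. It is linear in $u$, and
$$J(u)v=J(v)u,\quad \Phi(u)=\tfrac12J(u)u,\quad \Phi(u+v)=\Phi(u)+J(u)v+\Phi(v),\quad \|J(u)\|\le a\|u\|.$$

- Let $d:=\max_u\operatorname{rank}J(u)\ge1$. If $\operatorname{rank}J(\theta)=d$, let $\Pi(\theta)$ be the orthogonal projector onto $(\operatorname{Im}J(\theta))^\perp$, and put
$$\Lambda(\theta):=\{u\in\mathbb R^N:\Pi(\theta)J(u)=0\}.$$
This is a linear subspace containing $\theta$.

## 2. Lower bound analysis

The lower bounds in [3,12] concern local minimizers and tend to zero with $\tau$. In this section, we prove one that holds for all nearly feasible matrices. We begin with two properties of the Jacobian.

**Lemma 2.1** *Suppose that $\operatorname{rank}J(u)=d$.*

(1) *$\ker J(u)\subseteq\Lambda(u)$.*

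(2) *If the last columns of both factors of $u$ vanish, then $d=q$.*

*Proof* Let $z\in\ker J(u)$ and $v\in\mathbb R^N$. The rank of $J(u+tv)$ equals $d$ for small $t$, so there is a smooth curve $z(t)\in\ker J(u+tv)$ with $z(0)=z$. Differentiation gives $J(z)v=J(v)z=-J(u)z'(0)$. This proves part (1).

In part (2), the point $z=(0,ye_r^T)$ lies in $\ker J(u)$ for every $y$. By part (1), $\operatorname{Im}J(u)$ contains $J(z)(xe_r^T,0)=\mathcal A(xy^T)$ for all $x,y$. These vectors span $\mathbb R^q$. ■

**Lemma 2.2** *Let $f$ be a nonzero integer polynomial of degree at most $D$, and let $t\in(0,1]$. Then $\mathbb P\{|f(\theta)|<t^D\}\le2\phi Dt$.*

*Proof* We use induction on the number of variables, the case of constants being clear. Let $f$ have degree $e$ in $\theta_1$, with leading coefficient $f_1(\theta_2,\dots,\theta_N)$. Then $|f_1|\ge t^{D-e}$ except with probability $2\phi(D-e)t$. Given such values of the other variables, $\theta_1$ is within $t$ of one of the $e$ complex roots with probability at most $2\phi et$. Otherwise $|f|\ge|f_1|t^e\ge t^D$. ■

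Fix $d$ columns of $J$ that are independent at some point. Call this submatrix $J_0$, and put $g:=\det(J_0^TJ_0)$. Where $g\ne0$,

$$g\Pi=gI-J_0\operatorname{adj}(J_0^TJ_0)J_0^T .$$

So $g$ and the entries of $g\Pi$ are integer polynomials in $\theta$ of degree at most $2N$. Define matrices $\Psi_1(\theta)$ and $\Psi_2(\theta)$, each with at most $n$ columns, by

$$\Psi_1x:=\big(\Pi\,\mathcal A(xe_j^T)\big)_{j\le n},\qquad \Psi_2y:=\big(\Pi\,\mathcal A(e_iy^T)\big)_{i\le m}.$$

Listing the columns of $J(u)$ shows that, for $u=(U',V')$,

$$\|\Pi J(u)\|_F^2=\|\Psi_1U'\|_F^2+\|\Psi_2V'\|_F^2. \tag{4}$$

Call $\theta$ *regular* if $g(\theta)\neq0$ and both $\Psi_i(\theta)$ have the largest rank that they attain on $\{g\ne0\}$. Near a regular point, $\Pi$ is smooth and $\dim\Lambda$ is constant.

**Lemma 2.3** *Let $\mathcal G$ be the set of regular $\theta$ such that*

$$\|\theta\|\le Q^2,\qquad \sigma_d(J(\theta))\ge\gamma:=Q^{-11N},$$

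$$\operatorname{dist}(u,\Lambda(\theta))\le Q^{25nN}\|\Pi(\theta)J(u)\|_F\quad\text{for all }u. \tag{5}$$

*Then $\mathbb P(\mathcal G)\ge1-\delta/4$.*

*Proof* By Markov's inequality, $\|\theta\|\le Q^2$ except with probability $\delta/8$. In that case $\|J(\theta)\|\le Q^4$ and $g\le Q^{8N}$.

Let $\rho_i\le n$ be the largest rank of $\Psi_i$. If $\rho_i>0$, choose a minor of $g\Psi_i$ of order $\rho_i$ that is not identically zero. Its degree is at most $2nN$. Apply Lemma 2.2 with $t=Q^{-7}$ to $g$ and to these minors. Except with probability $\delta/8$, we get $g\ge Q^{-14N}$, and the minors are at least $Q^{-14nN}$ in absolute value. Then $\theta$ is regular, and

$$\sigma_d(J(\theta))\ge\sqrt g\,Q^{-4(d-1)}\ge\gamma.$$

Since $\|\Psi_i\|\le a\sqrt n\le Q^3$, we also have $\sigma_{\rho_i}(\Psi_i)\ge Q^{-14nN-8nN-3n}\ge Q^{-25nN}$ when $\rho_i>0$. Together with (4), this gives (5). ■

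The next lemma says that approximate solutions can be chosen to depend on $\theta$ with singly exponential derivatives. We use the following case of effective quantifier elimination [1, Theorem 14.16]. Consider a formula in $s$ real polynomials of degree at most $D\ge2$, with at most four free variables and with one or two quantifier blocks. Let $k$ be the product of the block sizes. Then there is an equivalent quantifier-free formula in which the number of polynomials and their degrees are at most $(sD)^{O(k)}$.

**Lemma 2.4** *There is a number $W=Q^{C_1N}$ with the following property. Let $R,\eta>0$, and let $\Gamma\subseteq\mathbb R^N\times\mathbb R^N$ be described by the signs of at most $10N$ real polynomials of degree at most $10N$. Suppose that each fibre $\Gamma_\theta:=\{u:(\theta,u)\in\Gamma\}$ is a closed subset of*

$$\{u:\|u\|\le R,\ \|\Phi(u)-\Phi(\theta)\|\le\eta\}.$$

*Then, with probability at least $1-\delta/4$, either $\Gamma_\theta$ is empty or there is a $C^1$ map $u(\cdot)$ near $\theta$ such that $u(\theta')$ minimizes $\|\Phi(\cdot)-\Phi(\theta')\|$ over $\Gamma_{\theta'}$ and*

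$$\|\mathrm Du(\theta)\|\le WR,\qquad \|J(u(\theta))\,\mathrm Du(\theta)-J(\theta)\|\le W\eta. \tag{6}$$

*Proof* Let $\mathcal D:=\{\theta:\Gamma_\theta\ne\emptyset\}$. For $\theta\in\mathcal D$, let $\Gamma_\theta^*$ be the compact set of points of $\Gamma_\theta$ with least residual. The concave function $\xi\mapsto\min_{u\in\Gamma^*_\theta}\langle\xi,u\rangle$ is differentiable almost everywhere, and at such $\xi$ the minimizer is unique. By Fubini's theorem, we can fix $\xi$ so that the minimizer $u(\theta)$ is unique for almost every $\theta\in\mathcal D$. The map $u(\cdot)$ is semialgebraic. Hence it is $C^1$ on an open set $\mathcal D'\subseteq\mathcal D$ with $\mathcal D\setminus\mathcal D'$ null. Put $e(\theta):=\Phi(u(\theta))-\Phi(\theta)$.

Let $f(\theta,u)$ be a coordinate of $u/R$ or of $(\Phi(u)-\Phi(\theta))/\eta$, so that $|f|\le1$ on $\Gamma$. Fix a coordinate line $\theta_t=\theta+te_i$. Put $z(t):=f(\theta_t,u(\theta_t))$ whenever $\theta_t\in\mathcal D'$. Consider the set

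$$Z:=\big\{\big(t,\ \|\Phi(u)-\Phi(\theta_t)\|^2,\ \langle\xi,u\rangle,\ f(\theta_t,u)\big):\ t\in\mathbb R,\ u\in\Gamma_{\theta_t}\big\}\subseteq\mathbb R^4.$$

Eliminating $u$ describes $Z$ by $N^{O(N)}$ polynomials of degree $N^{O(N)}$. Let $Z'$ be the set of $(t,z)$ satisfying

$$\exists y\in\mathbb R^2\ \ \forall(y',z')\in\mathbb R^3:\quad (t,y,z)\in Z\ \text{ and }\ \big[(t,y',z')\in Z\Rightarrow y\le_{\rm lex}y'\big].$$

Only five more variables have to be eliminated, so $Z'$ has a description with bounds of the same form.

When $\theta_t\in\mathcal D'$, the section of $Z'$ at $t$ is the single point $z(t)$. Some nonzero polynomial in the description must therefore vanish at $(t,z(t))$. Taking the product of the nonzero polynomials, we see that the graph of $z(\cdot)$ lies on a plane curve of degree at most $D=N^{O(N)}$. Thus all but finitely many values are taken by $z(\cdot)$ at most $D$ times. The area formula gives $\int|z'(t)|\,dt\le2D$.

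The $i$th coordinate of $\theta$ has density at most $\phi$ and is independent of the others. Integrating over the others and summing over $i$ and $f$, we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal D'}\big(\|\mathrm Du\|/R+\|\mathrm De\|/\eta\big)\big]\le2\phi DN(N+q).$$

Since $\mathrm De=J(u)\mathrm Du-J(\theta)$, Markov's inequality gives (6). ■

The number $W$ does not depend on $R$. This allows us to treat matrices of arbitrarily large norm.

**Theorem 2.5** *There is a number $L=Q^{-C_2N}$ such that, with probability at least $1-\delta/2$, we have $\theta\in\mathcal G$ and the following holds. If the optimal value of (1) is $r$, then for every $X\in\mathbb R^{m\times n}$,*

$$\|\mathcal A(X)-b\|\le L\quad\Longrightarrow\quad\sigma_r(X)\ge L.$$

*Proof* Let $\mathcal S\subseteq\mathbb R^N$ be the subspace on which the last columns of both factors vanish. Put $\eta:=\gamma/(2W)$. For $R>0$, define

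$$\Gamma_\theta:=\{u\in\mathcal S:\|u\|\le R,\ \|\Phi(u)-\Phi(\theta)\|\le\eta\}.$$

Let $\mathcal B_R$ be the event that $\theta\in\mathcal G$, $b\notin\Phi(\mathcal S)$ and $\Gamma_\theta\ne\emptyset$. We claim that $\mathcal B_R$ is disjoint from the event of Lemma 2.4.

Suppose that $\theta$ lies in both, and put $Y:=J(u(\theta))\mathrm Du(\theta)$. By (6), $\sigma_d(Y)\ge\gamma/2$. Thus $J(u(\theta))$ has rank $d$, and Lemma 2.1(2) gives $d=q$. So $Y$ is surjective. On the other hand, $u(\theta)$ minimizes $\|\Phi(\cdot)-b\|$ over the whole ball of radius $R$ in $\mathcal S$. The function $\theta'\mapsto\|\Phi(u(\theta'))-b\|^2$ is therefore stationary at $\theta$, that is, $(\Phi(u(\theta))-b)^TY=0$. This forces $\Phi(u(\theta))=b$, a contradiction.

Hence $\mathbb P(\mathcal B_R)\le\delta/4$. These events increase with $R$, so their union has probability at most $\delta/4$. Let $\theta\in\mathcal G$ lie outside the union, and let (1) have value $r$. Then every matrix of rank less than $r$ has residual greater than $\eta$. Truncating $X$ to rank $r-1$ gives

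$$\eta<\|\mathcal A(X)-b\|+a\sqrt n\,\sigma_r(X).$$

It suffices to take $L\le\eta/(2a\sqrt n)$. ■

## 3. The error bound

This section shows that every sufficiently accurate solution of $\Phi(u)=b$ in a given ball is close to an exact one. We first prove that the equation can be solved within $\Lambda(\theta)$, and then that approximate solutions lie near $\Lambda(\theta)$.

**Lemma 3.1** *Let $\theta$ be regular, and write $\Lambda:=\Lambda(\theta)$ and $G:=J(\theta)\Lambda$. Then $\Phi(\Lambda)\subseteq G$. If $u\in\Lambda$ and $\operatorname{rank}J(u)=d$, then $J(u)\Lambda=G$ and $J(u)^+G\subseteq\Lambda$.*

*Proof* Let $x,y\in\Lambda$. By the definition of $\Lambda$, we can write $J(x)y=J(\theta)w$ for some $w$. We show that $w\in\Lambda$.

Fix $v\in\mathbb R^N$. Put $\Pi_t:=\Pi(\theta+tv)$, with value $\Pi$ and derivative $\Pi'$ at $t=0$. By regularity, there is a smooth curve $x(t)\in\Lambda(\theta+tv)$ with $x(0)=x$. Differentiating $\Pi_tJ(x(t))y=0$ gives

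$$\Pi'J(x)y=-\Pi J(x'(0))y=-\Pi J(y)x'(0)=0.$$

Differentiating $\Pi_tJ(\theta+tv)w=0$ now gives

$$\Pi J(w)v=\Pi J(v)w=-\Pi'J(\theta)w=-\Pi'J(x)y=0.$$

As $v$ is arbitrary, $w\in\Lambda$. So $J(x)y\in G$ for all $x,y\in\Lambda$, and in particular $\Phi(\Lambda)\subseteq G$.

If $u\in\Lambda$ and $\operatorname{rank}J(u)=d$, then $\operatorname{Im}J(u)=\operatorname{Im}J(\theta)$, so $\Lambda(u)=\Lambda$. By Lemma 2.1(1), $\Lambda$ contains the kernels of both $J(u)$ and $J(\theta)$. Hence $J(u)\Lambda$ and $G$ both have dimension $\dim\Lambda-(N-d)$. The first is contained in the second, so they are equal. Finally, for $y\in\Lambda$ the vector $J(u)^+J(u)y$ differs from $y$ by an element of $\ker J(u)\subseteq\Lambda$. ■

**Lemma 3.2** *Let $\theta$ be regular and $u\in\Lambda(\theta)$. Suppose that $\sigma_d(J(u))\ge\sigma>0$ and $\rho:=\|\Phi(u)-b\|\le\sigma^2/(2a)$. Then $\Phi(u+h)=b$ for some $h$ with $\|h\|\le2\rho/\sigma$.*

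*Proof* Since $b=\Phi(\theta)\in G$, Lemma 3.1 shows that the map

$$h\mapsto J(u)^+\big(b-\Phi(u)-\Phi(h)\big)$$

sends $\Lambda(\theta)$ into itself. If $\|h\|\le2\rho/\sigma$, the image has norm at most $(\rho+2a\rho^2/\sigma^2)/\sigma\le2\rho/\sigma$. Brouwer's theorem gives a fixed point $h$ in this ball of $\Lambda(\theta)$. Since $G\subseteq\operatorname{Im}J(u)$, we have $J(u)h=b-\Phi(u)-\Phi(h)$, as required. ■

**Theorem 3.3** *Fix $R\ge2$ and put $K:=(RQ^{nN})^{C_3}$, where $C_3\ge1$ is a large enough absolute constant. With probability at least $1-\delta/2$, the following holds. For every $Z$ with*

$$\operatorname{rank}(Z)\le r,\qquad\|Z\|_*\le R,\qquad\|\mathcal A(Z)-b\|\le1/K,$$

*there is a matrix $Z^*$ of rank at most $r$ such that*

$$\mathcal A(Z^*)=b,\qquad\|Z-Z^*\|_F\le K\|\mathcal A(Z)-b\|.$$

*Proof* Put

$$B:=RQ^{nN},\qquad\eta:=\frac1K,\qquad\sigma:=\frac\gamma{4WR},\qquad\epsilon:=\frac{4\sqrt N\,aRW\eta}\gamma.$$

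The numbers $a,N,W,R,1/\gamma$ and $1/\sigma$ are at most $B^{O(1)}$. Here and below, the implied constants do not depend on $C_3$.

*Step 1: approximate solutions have nearly the same tangent space as $\theta$.* Let $\Gamma$ consist of the pairs $(\theta,u)$ with $g(\theta)\ne0$, $\|u\|\le R$ and $\|\Phi(u)-\Phi(\theta)\|\le\eta$ for which

$$\sigma_d(J(u))\le\sigma\quad\text{or}\quad\|\Pi(\theta)J(u)\|_F\ge\epsilon. \tag{7}$$

The first condition says that $J(u)^TJ(u)-\sigma^2I$ has fewer than $d$ positive eigenvalues. Its characteristic polynomial has only real roots, so by Descartes' rule this depends only on the signs of its $N$ lower coefficients. These have degree at most $2N$ in $u$. After squaring and multiplying by $g^2$, the second condition has degree at most $4N+2$. The fibres are closed, so Lemma 2.4 applies.

Assume from now on that $\theta\in\mathcal G$ and that the event of Lemma 2.4 occurs. Suppose that $\Gamma_\theta\ne\emptyset$, and write $u=u(\theta)$ and $Y=J(u)\mathrm Du(\theta)$. For large $C_3$ we have $W\eta\le\gamma/2$. So (6) gives $\sigma_d(Y)\ge\gamma/2$, and then $\sigma_d(J(u))\ge2\sigma$.

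Since $\operatorname{rank}J(u)\le d$, the matrices $Y$ and $J(u)$ have the same image. Hence $J(u)=YY^+J(u)$ and $\|Y^+\|\le2/\gamma$. Also $\Pi(\theta)Y=\Pi(\theta)(Y-J(\theta))$. Therefore

$$\|\Pi(\theta)J(u)\|_F\le W\eta\cdot\frac2\gamma\cdot\sqrt N\,aR=\frac\epsilon2.$$

Both conditions in (7) fail, which contradicts $u\in\Gamma_\theta$. So $\Gamma_\theta$ is empty.

*Step 2: an exact solution is nearby.* Let $Z$ be as in the statement. Its singular value decomposition gives a pair of factors $u$ with $\|u\|^2=2\|Z\|_*\le R^2$. By Step 1 and (5), we have $\sigma_d(J(u))>\sigma$, and the projection $u'$ of $u$ onto $\Lambda(\theta)$ satisfies $\|u-u'\|\le B^{O(1)}\eta$. For large $C_3$, it follows that

$$\sigma_d(J(u'))\ge\sigma/2,\qquad\|\Phi(u')-b\|\le\eta+aR\|u-u'\|\le B^{O(1)}\eta.$$

Lemma 3.2 applies at $u'$, with $\sigma/2$ in place of $\sigma$. It gives a solution of $\Phi=b$ whose distance from $u$ is at most $B^{O(1)}\eta\le\sigma/(4a)$.

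*Step 3: the bound is linear.* Let $u^*$ be a solution of $\Phi=b$ nearest to $u$, and put $h:=u-u^*$. Then $\|h\|\le\sigma/(4a)$ and $\sigma_d(J(u^*))\ge3\sigma/4$. By the constant rank theorem, $\Phi^{-1}(b)$ is a manifold near $u^*$ with tangent space $\ker J(u^*)$. So $h\perp\ker J(u^*)$, and

$$\|\mathcal A(Z)-b\|=\|J(u^*)h+\Phi(h)\|\ge\frac{3\sigma}4\|h\|-\frac a2\|h\|^2\ge\frac\sigma2\|h\|.$$

Let $Z^*$ be the product of the factors of $u^*$. Then $\|Z-Z^*\|_F\le2R\|h\|$. Since $4R/\sigma\le K$ for large $C_3$, the proof is complete. ■

## 4. Exactness of the $l_p^p$ models

We now combine the two preceding theorems. Put

$$\ell:=\log(Q^4/L),\qquad R:=rQ^4e^{r\ell},\qquad K_1:=4an^2K/L,$$

where $K$ is the number in Theorem 3.3 for this $R$. Since $N\le2nr$ and $r\le n$, we have

$$\ell\le C_4\,nr\log Q,\qquad K_1\le Q^{C_5n^2r}.$$

For a small enough absolute constant $c$, define

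$$p_0:=\frac{c\,\log(2n/r)}{n^2r\,\log(nH\phi/\delta)}. \tag{8}$$

**Lemma 4.1** *Suppose that the events of Theorems 2.5 and 3.3 occur, that (1) has optimal value $r$, and that $0<p\le p_0$. Let $X$ satisfy*

$$\|X\|_p^p\le\|M\|_p^p,\qquad\rho:=\|\mathcal A(X)-b\|\le1/K_1.$$

*Put $s:=\sigma_{r+1}(X)$, and let $X_r$ be a truncation of $X$ to its $r$ largest singular values. Then $\sigma_r(X)\ge L$ and $s\le K_1^{-5}$. Moreover, there is a solution $X^*$ of (1) with*

$$\|X^*-X_r\|_F\le K_1(\rho+s),\qquad\|X^*\|_p^p\le\|X\|_p^p-\tfrac12s^p+K_1\rho. \tag{9}$$

*Proof* Write $x:=2n/r\ge2$. For small $c$ we have $p\le1/2$ and

$$3rp\ell\le6C_4c\,\frac{\log x}x\le x^{-1/2}.$$

In particular, $Q^{4p}\le e^{p\ell}\le3$. Theorem 2.5 gives $\sigma_r(X)\ge L$. Also $\|X\|_p^p\le\|M\|_p^p\le rQ^{4p}$ and $Q^{4p}-L^p\le p\ell Q^{4p}$. Consequently,

$$\sigma_1(X)^p\le rQ^{4p}-(r-1)L^p\le Q^{4p}e^{rp\ell},\qquad s^p\le r(Q^{4p}-L^p)\le x^{-1/2}.$$

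The first inequality gives $\|X_r\|_*\le R$. The second, with (8), gives $s\le Q^{-n^2r/(2c)}\le K_1^{-5}$ for small $c$.

The residual of $X_r$ is at most $\rho+a\sqrt n\,s\le1/K$. Theorem 3.3 provides a solution $X^*$ of (1) with $\|X^*-X_r\|_F\le K(\rho+a\sqrt n\,s)$. This implies the first part of (9).

By concavity, $z^p\le y^p+|z-y|/L$ for $y\ge L$ and $z\ge0$. Applying this to the $r$ largest singular values, we obtain

$$\|X^*\|_p^p\le\|X_r\|_p^p+\frac rL\|X^*-X_r\|_F\le\|X\|_p^p-s^p+K_1(\rho+s).$$

Finally, $K_1s\le s^p/2$, because $s^{1-p}\le s^{1/2}\le1/(2K_1)$. ■

The matrix $M$ has rank $r$ almost surely. Up to a null event, therefore, (1) has optimal value $r$ exactly when $M$ solves (1).

**Theorem 4.2** *With probability at least $1-\delta$, the following holds. If $M$ solves (1), then for all $p\in(0,p_0]$:*

(1) *Every global minimizer of (2) solves (1). In particular, if $M$ is the only solution of (1), it is the only global minimizer of (2).*

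(2) *For all $0<\tau\le pQ^{-2Cn^2r}$, every global minimizer of (3) has rank exactly $r$ and lies within Frobenius distance $Q^{Cn^2r}\tau/p$ of a solution of (1).*

*Proof* We work on the events of Theorems 2.5 and 3.3, which do not depend on $p$ or $\tau$. Both objectives are continuous and coercive, so minimizers exist.

A minimizer $X$ of (2) satisfies the hypotheses of Lemma 4.1 with $\rho=0$. Since $X^*$ is feasible, (9) forces $s=0$. This proves part (1).

For part (2), choose $C$ with $Q^{Cn^2r}\ge2K_1^2$ and put $\lambda:=\tau/p\le K_1^{-4}$. Let $X$ minimize (3). From $F(X)\le F(M)$ we get $\|X\|_p^p\le\|M\|_p^p$ and $\rho^2\le2\lambda rQ^4\le K_1^{-2}$. So Lemma 4.1 applies, and $F(X)\le F(X^*)$ gives

$$\tfrac12\rho^2+\tfrac12\lambda s^p\le\lambda K_1\rho.$$

It follows that

$$\rho\le2\lambda K_1,\qquad s^p\le\lambda K_1^2. \tag{10}$$

Suppose that $s>0$. As in the lower bound arguments of [3,12], replace this singular value by $t\ge0$, keeping the singular vectors and the other singular values fixed. Up to a constant, $F$ becomes

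$$f(t)=\tfrac12\alpha(t-s)^2+\beta(t-s)+\lambda t^p,\qquad0\le\alpha\le a^2.$$

The conditions $f'(s)=0$ and $f(0)\ge f(s)$ give $a^2s^2\ge2(1-p)\lambda s^p\ge\lambda s^p$. With (10), this yields

$$s\ge s^{2-2p}\ge(aK_1)^{-2}\ge K_1^{-4},$$

contrary to Lemma 4.1. Hence $s=0$, and $X$ has rank exactly $r$. By (9) and (10), $\|X-X^*\|_F\le2K_1^2\lambda$. ■

Taking $H=\phi=1$ and $\delta=1/n$ gives the following statement for the random matrices used in [12].

**Corollary 4.3** *Let $\Omega$ be any nonempty set of observed entries. Let $M$ have standard Gaussian factors, with $r\le n^{1-\nu}$. With probability at least $1-1/n$, if $M$ is the only completion of rank at most $r$, then it is the only completion of least $\|X\|_p^p$ for all $0<p\le c\nu/(2n^2r)$.*

*Remark 1* No exponent works for all $M$, even for one fixed pattern. Let $t>0$ and observe all entries of $M=\begin{pmatrix}1&t\\t&t^2\end{pmatrix}$ except the first. Then $M$ is the only completion of rank one. Filling in $-t^2$ gives two singular values equal to $t\sqrt{1+t^2}$, and this completion beats $M$ whenever $t^p<1/2$.

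## 5. Sharpness of the exponent

In this section, $m=n$ and the factors are standard Gaussian. We fix $\nu\in(0,1)$ and assume that $r\le n^{1-\nu}$, that $H$ is an integer with $2\le H\le2^n$, and that $n$ is large in terms of $\nu$. All $o(1)$ terms are uniform in $r$ and $H$. We write $\omega:=\log n$.

### 5.1 *Construction of the operator*

The construction has three parts. The first leaves finitely many candidates of rank $r$. The second excludes every false candidate, but one of them only by a tiny margin. The third makes that candidate much smaller than $M$.

By Bertrand's postulate, choose $k$ with $n/20\le k\le n/8$ such that $2k+1$ is prime. Put $T:=kr$ and $\varepsilon:=H^{-kT/8}$. The vectors

$$w_j:=\frac2{\sqrt{2k+1}}\Big(\sin\frac{2\pi ij}{2k+1}\Big)_{i=1}^k,\qquad j=1,\dots,k,$$

form an orthonormal basis of $\mathbb R^k$. The entries of each $w_j$ are linearly independent over $\mathbb Q$, because the nontrivial $(2k+1)$th roots of unity are.

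Identify $\mathbb R^k$ with the odd functions on $\mathbb Z/(2k+1)$. For $0\le l<k$, define $(B_lf)(i):=f(i+l)+f(i-l)$. These matrices have integer entries in $[-2,2]$, and

$$B_l=\sum_{j=1}^k2\cos\frac{2\pi lj}{2k+1}\,w_jw_j^T.$$

The cosines are the values of the first $k$ Chebyshev polynomials at $k$ distinct points. Hence the $B_l$ form a basis of $\operatorname{span}\{w_jw_j^T\}$.

Put $w:=w_1$. Since $\|w\|_1\ge1/\|w\|_\infty\ge\frac12\sqrt{2k+1}$, a partial sum of the $|w(i)|$ gives $c_0\in\{0,\pm1\}^k$ with

$$\kappa:=\langle c_0,w\rangle\in[\sqrt r\,\omega^6,\ \sqrt r\,\omega^6+1].$$

The remaining coefficients come from the pigeonhole principle.

**Lemma 5.1** *There are $c_1,\dots,c_T\in\mathbb Z^k$ with entries in $(-H,H)$ such that $v:=\sum_{j=1}^TH^{T-j}c_j\ne0$, and the sequence $\zeta_0=0$, $\zeta_j=H\zeta_{j-1}+\langle c_j,w\rangle$ satisfies*

$$|\zeta_T|\le H^{-kT/4},\qquad|\zeta_j|\le n^{-3}\quad(1\le j\le T).$$

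*Proof* The numbers $\langle y,w\rangle$ with $y\in\{0,\dots,H-1\}^k$ lie in an interval of length $H\sqrt k$. So there is a set of at least $H^k/(H\sqrt k\,n^3+1)\ge H^{k/2}$ such vectors whose values lie in an interval of length $n^{-3}$.

Form all sums $\sum_jH^{T-j}y_j$ with $y_j$ in this set. They are distinct, by uniqueness of expansions in base $H$. Their inner products with $w$ lie in an interval of length $H^T$. Two of these inner products therefore differ by at most $H^T/(H^{kT/2}-1)\le H^{-kT/4}$.

Let the $c_j$ be the differences of the corresponding digits. Then $v\neq0$, and $\zeta_T=\langle v,w\rangle$ has the stated bound. Also $|\langle c_j,w\rangle|\le n^{-3}$. The bound on $\zeta_j$ follows by backward induction from $\zeta_{j-1}=(\zeta_j-\langle c_j,w\rangle)/H$. ■

Split the rows into groups of sizes $r,\,k,\,k,\,n-r-2k$, and the columns into groups of sizes $r,\,k,\,r,\,n-2r-k$. Number both sets of groups $0,1,2,3$, and split the factors so that $M_{ij}=U_iV_j^T$.

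For a matrix $\Delta$, let $x$ be the first column of $\Delta_{10}$, let $z_1,\dots,z_T$ list the entries of $\Delta_{20}$, and put $z_0:=0$. We define $\mathcal A$ to have one coordinate for each nontrivial scalar equation in the homogeneous system

$$\Delta_{00}=0,\quad\Delta_{03}=0,\quad\Delta_{10}=xe_1^T,\quad\Delta_{01}=e_1x^T, \tag{11}$$

$$\langle B_l,\Delta_{11}\rangle=0\quad(0\le l<k), \tag{12}$$

$$\Delta_{02}=\langle c_0,x\rangle I_r,\quad\Delta_{32}=0, \tag{13}$$

$$z_j=Hz_{j-1}+\langle c_j,x\rangle\quad(1\le j\le T), \tag{14}$$

$$z_T=0. \tag{15}$$

All coefficients are integers in $[-H,H]$, and they do not depend on $M$. Equations (14) give $z_T=\langle v,x\rangle$. The equations in (11), (13) and (14) determine distinct entries in terms of $x$. The $B_l$ are independent, and $v\ne0$. So the coordinates of $\mathcal A$ are linearly independent.

### 5.2 *Failure of recovery*

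**Lemma 5.2** *Almost surely, $M$ is the only matrix of rank at most $r$ with $\mathcal A(X)=b$.*

*Proof* Almost surely $U_0,V_0,V_2$ are invertible, and the vectors $\alpha:=V_0^{-1}e_1$ and $\beta:=U_0^{-1}e_1$ are not orthogonal. Let $X$ be such a matrix and put $\Delta:=X-M$. Since $X_{00}=U_0V_0^T$, we can write $X=U'V'^T$ with $U_0'=U_0$ and $V_0'=V_0$. Then

$$U_i'=U_i+\Delta_{i0}V_0^{-T},\qquad V_j'=V_j+\Delta_{0j}^TU_0^{-T}. \tag{16}$$

In particular, $U_1'=U_1+x\alpha^T$ and $V_1'=V_1+x\beta^T$. Put $x_j:=\langle w_j,x\rangle$ and $\xi_j:=\langle w_j,V_1\alpha+U_1\beta\rangle$. Equations (12) are equivalent to

$$0=w_j^T\Delta_{11}w_j=x_j\big(\xi_j+\langle\alpha,\beta\rangle x_j\big)\qquad(1\le j\le k). \tag{17}$$

With $S:=\{j:x_j\ne0\}$, equation (15) becomes $\sum_{j\in S}\xi_j\langle v,w_j\rangle=0$. Every $\langle v,w_j\rangle$ is nonzero, by rational independence. Given $U_0$ and $V_0$, the $\xi_j$ are independent $\mathcal N(0,\|\alpha\|^2+\|\beta\|^2)$ variables. So almost surely this equation fails for every nonempty $S$.

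Thus $x=0$. By (11), (13), (14) and (16), we get $V'=V$ and $U_i'=U_i$ for $i\le2$. Finally, $\Delta_{32}=0$ gives $U_3'=U_3$. ■

**Lemma 5.3** *With probability $1-o(1)$, all nonzero singular values of $M$ lie in $[0.9n,1.1n]$, and there are matrices $M'$ and $E$ such that*

$$\operatorname{rank}(M')\le r,\quad\|M'\|_*\le0.6\,rn,\quad\|\mathcal A(M')-b\|\le\varepsilon,\quad\mathcal A(M'+E)=b,\quad\|E\|\le\varepsilon.$$

*Proof* Put $t:=-\xi_1/\langle\alpha,\beta\rangle$. Let $Z$ be the $k\times r$ matrix with entries $t\zeta_1,\dots,t\zeta_T$, in the order used for $\Delta_{20}$. Define $M':=U'V'^T$ by $U_0'=U_0$, $V_0'=V_0$, $V_3'=V_3$ and

$$U_1'=U_1+tw\alpha^T,\qquad V_1'=V_1+tw\beta^T,\qquad U_2'=U_2+ZV_0^{-T},$$

$$V_2'=V_2+t\kappa U_0^{-T},\qquad U_3'=U_3V_2^T(V_2')^{-T}.$$

We check below that $V_2'$ is invertible. By (16) and (17), $M'-M$ satisfies (11)–(14) with $x=tw$. Its residual in (15) is $t\zeta_T$.

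We next collect estimates, each of which holds with probability $1-o(1)$.

First, the singular values of an $n_1\times r$ Gaussian matrix with $n_1\ge r$ lie within $\sqrt r+y$ of $\sqrt{n_1}$, except with probability $2e^{-y^2/2}$ [6]. So those of $U$ and $V$ are $(1+o(1))\sqrt n$, which proves the claim about $M$. Likewise, the matrix formed by $U_0,U_1,U_2$ has norm at most $(\frac12+o(1))\sqrt n$, and $\|U_0\|,\|V_2\|\le\omega\sqrt r$.

Second, $1/\|\alpha\|$ is the distance of one row of $V_0$ from the span of the others. It is therefore distributed as $|\mathcal N(0,1)|$. The same is true of $1/\|\beta\|$ and of $|\xi_1|/(\|\alpha\|^2+\|\beta\|^2)^{1/2}$. The directions of $\alpha$ and $\beta$ are independent and uniform. So these three quantities and $\sqrt r\,|\cos\angle(\alpha,\beta)|$ all lie in $[1/\omega,\omega]$. This gives

$$\sqrt r\,\omega^{-3}\le|t|\le2\sqrt r\,\omega^3\le n. \tag{18}$$

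Third, we have

$$\|U_0^{-1}\|_*,\ \|V_0^{-1}\|_*\le\omega^3\sqrt r. \tag{19}$$

To see this, let $s_1\le\dots\le s_r$ be the singular values of $U_0$. For $2\le j\le r/2$, delete $j$ columns of $U_0$. The pseudoinverse of the remaining matrix has expected squared Frobenius norm $(r-j)/(j-1)$ [10]. By interlacing, $j\,\mathbb E s_{2j}^{-2}\le r/(j-1)$. Hence $\mathbb E\sum_{i\ge4}s_i^{-1}=O(\sqrt r\log n)$. Also $\mathbb P\{s_1^{-1}>\omega\sqrt r\}=O(1/\omega)$ [7]. Markov's inequality gives (19) for $U_0$, and the same argument applies to $V_0$.

By (18), the least singular value of $t\kappa U_0^{-T}$ is at least $\omega^2\sqrt r$. So $V_2'$ is invertible, and

$$\|U_3'\|\le\|U_3\|/(\omega-1)=o(\sqrt n).$$

Moreover, $\|U_1'-U_1\|\le2\sqrt r\,\omega^4=o(\sqrt n)$. Since $\|Z\|_F\le|t|\sqrt T\,n^{-3}\le1/n$, we also have $\|U_2'-U_2\|=o(1)$. Therefore $\|U'\|\le(\frac12+o(1))\sqrt n$. For the other factor,

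$$\|V'\|_*\le r\|V\|+|t|\,\|\beta\|+|t|\kappa\|U_0^{-1}\|_*\le(1+o(1))r\sqrt n+O(r^{3/2}\omega^{12}),$$

and the last term is $o(r\sqrt n)$. It follows that $\|M'\|_*\le\|U'\|\,\|V'\|_*\le0.6\,rn$.

It remains to correct the residual. Choose $i$ with $v_i\ne0$. Let $\Delta'$ solve (11)–(14) with $x=e_i/v_i$, and with $\Delta'_{11}$ and all unconstrained entries equal to zero. Then $\Delta'$ has $z_T=1$, and its entries are at most $H^T$ in absolute value. Put $E:=-t\zeta_T\Delta'$. Then $\mathcal A(M'+E)=b$. Both $\|E\|$ and $|t\zeta_T|$ are at most $n^2H^{T-kT/4}\le\varepsilon$. ■

**Theorem 5.4** *For the operator (11)–(15), put*

$$p_1:=\frac{20000\log n}{n^2r\log H}.$$

*With probability $1-o(1)$, the matrix $M$ is the only solution of (1), $\|M\|\le1.1n$, and the following statements hold.*

(1) *For every $p\in[p_1,1]$, all global minimizers $X$ of (2), and of (3) for any $\tau>0$, satisfy $\|X-M\|>n/10$.*

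(2) *For every $p\in(0,1]$ and $\tau\ge H^{-n^2r/3200}$, all global minimizers $X$ of (3) satisfy $\|X-M\|>n/10$.*

*Proof* We work on the events of Lemmas 5.2 and 5.3. If $\|X-M\|\le n/10$, then $\sigma_r(X)\ge0.8n$. Since $(4/3)^p-1\ge p/4$, this gives

$$\|X\|_p^p\ge r(0.6n)^p+p/4. \tag{20}$$

By concavity, $\|M'\|_p^p\le r(\|M'\|_*/r)^p\le r(0.6n)^p$. Note also that $\varepsilon\le H^{-n^2r/3200}$.

For $p\ge p_1$ we have $\varepsilon^p\le n^{-6}$ and $p\ge n^{-4}$. Weyl's inequality and the subadditivity of $y\mapsto y^p$ give

$$\|M'+E\|_p^p\le\|M'\|_p^p+n\varepsilon^p<r(0.6n)^p+p/4.$$

By (20), the feasible matrix $M'+E$ beats $X$ in both (2) and (3). This proves part (1).

In part (2), we have $\tau\ge\varepsilon$. So (20) gives $F(X)-F(M')\ge\tau/4-\varepsilon^2/2>0$. ■

To state the conclusion, call $p\in(0,1]$ *admissible* if the following holds for every operator on $n\times n$ matrices with integer coefficients in $[-H,H]$. The probability that $M$ is the only solution of (1), but not the only solution of (2), is at most $1/2$. Let $p^*(n,r,H)$ be the supremum of the admissible exponents.

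**Corollary 5.5** *If $r\le n^{1-\nu}$, $n\le H\le2^n$ and $n$ is large in terms of $\nu$, then*

$$c'\nu\,\frac{\log n}{n^2r\log H}\ \le\ p^*(n,r,H)\ \le\ C'\,\frac{\log n}{n^2r\log H}$$

*for absolute constants $c',C'>0$. In particular, $p^*(n,r,n)$ has order $1/(n^2r)$.*

*Proof* Redundant measurements can be removed without changing (1) or (2). For the lower bound, apply Theorem 4.2 with $\delta=1/2$, using $Q=2nH\le H^3$ and $\log(2n/r)\ge\nu\log n$. The upper bound follows from Theorem 5.4(1). ■

## 6. Concluding remarks

The $l_p^p$ models reproduce rank minimization on random low-rank data for every integer operator, once $p$ is polynomially small. For $r\le n^{1-\nu}$ and coefficients bounded by $n$, the order $1/(n^2r)$ is both sufficient and necessary. At exponents of this order, Theorems 4.2(2) and 5.4(2) also show that the required value of $\log(1/\tau)$ in (3) has order $n^2r\log n$.

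The least weight decay cost of representing $X$ by a sufficiently wide linear network of depth $D$ is proportional to $\|X\|_{2/D}^{2/D}$ [5]. In the same setting, depth of order $n^2r$ is therefore necessary and sufficient for the interpolating network of least weight norm to match rank minimization on all such operators.

Our results concern global minimizers and give no efficient method for finding them. The operator in Section 5 is not an entry sampling operator, so Corollary 4.3 may be improvable for matrix completion. The two bounds differ by a factor of $\log n$ when $H\ge2$ is constant, and we have not proved sharpness when $r$ is proportional to $n$.
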